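\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{cite}
\usepackage[margin=28mm]{geometry}
\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[proposition]
\newtheorem{lemma}{Lemma}[section]
\titleformat{\section}{\centering\large\bfseries}{\S\arabic{section}}{1em}{}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{\bf Sharp Fuk--Nagaev inequalities for maxima of sums of negatively associated random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{135mm}
{\bf\small Abstract}.\hskip 2mm {\small
Let $X_1,\dots,X_n$ be negatively associated random variables with nonpositive means, let $M_n$ be the maximum of their partial sums, and let $B\geq\sum_i\E\min\{X_i,y\}^2$. For $0<x<ny$ we study the inequality $\PP(M_n\geq x)\leq\Theta H_n+\PP(\max_iX_i>y)$, where $H_n$ is Hoeffding's bound for independent variables, with no loss in the exponent. We prove it with $\Theta=1$ for $x\geq20\sqrt B$, and show that some restriction on $x$ is then necessary. We also prove it with $\Theta=(\sqrt{2/\pi}+o(1))/z$, uniformly as $z^2=x^2(1-x/(ny))/(B+xy)\to\infty$, and the constant $\sqrt{2/\pi}$ is the best possible. For centered variables with a weak moment of order $p>2$, this gives a Fuk--Nagaev inequality whose two constants are optimal as $x/\sqrt B\to\infty$. For bounded centered variables in the moderate deviation range, the tail of $M_n$ is at most $1+o(1)$ times the corresponding tail for independent copies.}
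\end{minipage}
\end{center}

\section{Introduction}

Following Joag-Dev and Proschan \cite{JP}, random variables $X_1,\dots,X_n$ are called negatively associated (NA) when
\[
\Cov\{f(X_i,i\in A_1),\,g(X_i,i\in A_2)\}\leq0
\]
for all disjoint sets $A_1,A_2$ and all coordinatewise nondecreasing $f,g$ for which the covariance is defined. Two consequences, also from \cite{JP}, will be used without comment. Nondecreasing functions of disjoint groups of NA variables are NA, and $\E\prod_ig_i(X_i)\leq\prod_i\E g_i(X_i)$ for nonnegative nondecreasing $g_i$.

We write $X_1^\ast,\dots,X_n^\ast$ for independent copies of $X_1,\dots,X_n$, and
\[
S_0=0,\qquad S_k=\sum_{i=1}^kX_i,\qquad M_n=\max_{0\leq k\leq n}S_k .
\]
The symbols $S_k^\ast$ and $M_n^\ast$ refer to the copies. Matu{\l}a \cite{Matula} extended Kolmogorov's inequality to NA sequences; Su et al.\ \cite{Su} proved moment inequalities; Shao \cite{Shao} showed that
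\begin{equation}\label{eq:shao}
\E f(S_n)\leq\E f(S_n^\ast)\qquad\text{and}\qquad\E f(M_n)\leq\E f(M_n^\ast)
\end{equation}
for every nondecreasing convex $f$ for which the right-hand sides exist.

For $0<x<n$ and $v>0$, Hoeffding's bound \cite{Hoeffding} is
\begin{equation}\label{eq:H}
H_n(x,v)=\biggl\{\Bigl(\frac{v^2}{x+v^2}\Bigr)^{x+v^2}\Bigl(\frac n{n-x}\Bigr)^{n-x}\biggr\}^{\frac n{n+v^2}} .
\end{equation}
Fan et al.\ \cite{FGL} obtained a Fuk--Nagaev inequality \cite{FN} for supermartingales with this function as its main term. For centered NA variables, Zhang \cite[Proposition 2.1]{Zhang} used (\ref{eq:shao}) to give a bound of the form
\begin{equation}\label{eq:zhang}
\PP(M_n>x)\leq\frac1{1-\alpha}\,H_n\Bigl(\frac{\alpha x}y,\frac{\sqrt B}y\Bigr)^{\alpha}+\PP\Bigl(\max_{1\leq i\leq n}X_i>y\Bigr),\qquad0<\alpha<1,
\end{equation}
where $B$ is a sum of truncated second moments (see Remark \ref{rem:main} for the truncation). A parameter $\alpha$ of the same kind occurs in the exponential inequality of Shao \cite{Shao}. The general maximal Bernstein inequality of Kevei and Mason \cite{KM} also loses a factor in the exponent. For independent variables and martingales, on the other hand, $H_n$ itself can be improved by a ``missing factor''; see Talagrand \cite{Talagrand}, Bentkus \cite{Bentkus}, Pinelis \cite{Pinelis} and Fan et al.\ \cite{FGL2}.

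In this paper we ask which factor $\Theta$ is needed in front of $H_n$ when $\alpha$ is removed from (\ref{eq:zhang}). A first answer follows by combining known results. Inequality (\ref{eq:shao}) and the theorems of Choi and Klass \cite{CK} and Bentkus \cite{Bentkus} give $\Theta=2$, as well as a missing factor with a non-optimal constant. This is part (i) of Proposition \ref{pr:main}. Our main results are parts (ii) and (iii). The first says that $\Theta=1$ is admissible for $x\geq20\sqrt B$. The second gives the missing factor with the best asymptotic constant, using only an upper truncation and second moments. Proposition \ref{pr:weak} applies it to variables with a weak moment of order $p>2$. Proposition \ref{pr:tail} shows that, for bounded centered variables and moderate deviations, the comparison (\ref{eq:shao}) holds asymptotically for tail probabilities.

A comparison of convex functions does not by itself yield such constants. For instance, let $G$ be standard normal, and replace $G$ on the event $\{G>a\}$ by $x=\E[G\mid G>a]$. The new variable is smaller in the convex order, but its tail at $x$ is $(e+o(1))\PP(G\geq x)$ as $a\to\infty$. In Lemma \ref{le:key} we use negative association a second time, through a covariance inequality under an exponential change of measure, to exclude this behaviour.

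\section{Deviation inequalities}

Throughout this section $X_1,\dots,X_n$ are NA. Given $v>0$, let $\xi$ be the centered variable with values $1$ and $-v^2/n$, and let $T_n$ be a sum of $n$ independent copies of $\xi$. We recall the following facts from \cite{Bennett,Hoeffding}; see also \cite[Remark 2.1 and Section 3]{FGL}. If the $X_i$ are centered, $X_i\leq1$ and $\sum_i\E X_i^2\leq v^2$, then $\E e^{tS_n^\ast}\leq\E e^{tT_n}$ for $t\geq0$. The function $H_n$ increases with $n$, and
\begin{equation}\label{eq:Hfacts}
H_n(x,v)=\inf_{t\geq0}e^{-tx}\E e^{tT_n}\leq\min\biggl\{\Bigl(\frac{ev^2}x\Bigr)^x,\ \exp\Bigl\{-\frac{x^2}{2(v^2+x/3)}\Bigr\}\biggr\}.
\end{equation}
We begin with three lemmas. The first one collects known results.

\begin{lemma}\label{le:known}
Let the $X_i$ be centered. Then, for $t>0$,
\begin{equation}\label{eq:exp}
\E e^{tM_n}\leq2\prod_{i=1}^n\E e^{tX_i}\qquad\text{and}\qquad\E M_n^2\leq\sum_{i=1}^n\E X_i^2 .
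\end{equation}
If also $X_i\leq1$ and $\sum_i\E X_i^2\leq v^2$, then, for all real $a$,
\begin{equation}\label{eq:bentkus}
\E(M_n-a)_+^2\leq2\,\E(T_n-a)_+^2 .
\end{equation}
\end{lemma}

\begin{proof}
Choi and Klass \cite{CK} proved that $\E(M_n^\ast-a)_+\leq2\E(S_n^\ast-a)_+$ for independent centered variables and all real $a$. The functions $e^{tu}$ and $(u-a)_+^2$ are positive mixtures of the functions $(u-b)_+$. Hence (\ref{eq:shao}) gives $\E f(M_n)\leq2\E f(S_n^\ast)$ for both of them. This proves the first inequality. It also proves (\ref{eq:bentkus}), because $\E(S_n^\ast-a)_+^2\leq\E(T_n-a)_+^2$ by Bentkus \cite[(3.9)--(3.10)]{Bentkus}.

For the second moment we argue as in \cite{Matula}. Put $R_n=0$ and $R_{k-1}=(X_k+R_k)_+$, so that $R_0=M_n$. Since $R_k$ is a nondecreasing function of $X_{k+1},\dots,X_n$, we have $\E X_kR_k\leq0$. Thus $\E R_{k-1}^2\leq\E X_k^2+\E R_k^2$.
\end{proof}

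For a random variable $Y$ with $\E e^Y<\infty$, let $\tilde Y$ have the conjugate law $e^r\PP(Y\in dr)/\E e^Y$. To variables $Y_1,\dots,Y_l$ with values in $[-K,K]$ we attach the numbers
\begin{equation}\label{eq:UV}
m_i=\E e^{Y_i},\qquad V=\sum_{i=1}^l\Var Y_i,\qquad\tilde V=\sum_{i=1}^l\Var\tilde Y_i,\qquad U=\sum_{i=1}^l\Cov(Y_i,e^{Y_i}).
\end{equation}
Each term of $\tilde V$ and of $U$ lies between $e^{-2K}\Var Y_i$ and $e^{2K}\Var Y_i$. In the next two lemmas, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line.

The following lemma is the main step of the paper. It is an upper bound of Bahadur--Ranga Rao type \cite{BR} for NA variables. Its proof uses the classical conjugate measure technique and the zero bias transformation of Goldstein and Reinert \cite{GR}.

\begin{lemma}\label{le:key}
Let $K\geq1$ and $b\leq K$. Let $Y_1,\dots,Y_l,R$ be NA, with $-K\leq Y_i\leq b$, $R\geq0$ and $\E e^R<\infty$. Put $F=Y_1+\dots+Y_l+R$ and $Z=\E e^R\prod_im_i$. If $V\geq1$, then, for all real $u$,
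\[
\PP(F\geq u)\leq\bigl(1+CV^{-1/16}\bigr)\frac{e^bV}{U\sqrt{2\pi\tilde V}}\,e^{-u}Z .
\]
\end{lemma}

\begin{proof}
Let $\phi(u)=e^u\PP(F\geq u)/Z$. We first bound averages of $\phi$. We then show that a smoothed version of $\phi$ can only increase slowly.

\emph{Step 1.} Let $\tilde F$ be the sum of independent variables $\tilde Y_1,\dots,\tilde Y_l,\tilde R$. By the Berry--Esseen theorem, applied conditionally on $\tilde R$, the variable $\tilde F$ falls in any given interval of length $L$ with probability at most $(L+C)/\sqrt{2\pi\tilde V}$.

Let $f$ vanish on $(-\infty,u-L]$ and satisfy $f'(r)=e^{\min\{r,u\}}$ for $r>u-L$. This function is nondecreasing and convex. Moreover, $e^{-r}f(r)\leq1$ for $r\leq u$, and $e^{-r}f(r)\leq(1+r-u)e^{u-r}$ for $r>u$. Apply (\ref{eq:shao}) and split $(u,\infty)$ into unit intervals. We get, for all $u$ and $L>0$,
\begin{equation}\label{eq:average}
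\int_{u-L}^u\phi(a)\,da\leq\frac{\E f(F)}Z\leq\E\bigl[e^{-\tilde F}f(\tilde F)\bigr]\leq\frac{L+C}{\sqrt{2\pi\tilde V}} .
\end{equation}
Since $\phi(a)\geq e^{a-u}\phi(u)$ for $a\leq u$, the choice $L=1$ gives
\begin{equation}\label{eq:crude}
\sup_u\phi(u)\leq CV^{-1/2}.
\end{equation}

\emph{Step 2.} Let $\delta=V^{-1/16}$. Choose a nondecreasing $C^2$ function $g$ that equals $0$ on $(-\infty,-\delta]$ and $1$ on $[0,\infty)$, with $|g'|+|g''|\leq C\delta^{-2}$. The function $\Gamma(a)=e^a\E g(F-a)/Z$ is continuously differentiable, and
\begin{equation}\label{eq:Gamma}
\phi(a)\leq\Gamma(a)\leq e^\delta\phi(a-\delta).
\end{equation}
We claim that, for all real $a$,
\begin{equation}\label{eq:stein}
\sum_{i=1}^l\Cov\bigl(Y_i,\Gamma(a+Y_i)\bigr)\leq C\delta^{-2}V^{1/4}.
\end{equation}
Write $\mu_i=\E Y_i$, and define the random function
\[
D(w)=\sum_{i=1}^lm_i\Bigl\{(Y_i-\mu_i)g(w-Y_i)-\E\bigl[(\tilde Y_i-\mu_i)g(w-\tilde Y_i)\bigr]\Bigr\},\qquad w\in\mathbb R .
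\]
We substitute $w=F-a$ and take expectations. Since $F-Y_i$ is a nondecreasing function of the variables other than $Y_i$, negative association gives
\[
\E[(Y_i-\mu_i)g(F-Y_i-a)]\leq0 .
\]
The subtracted term, with its factor $m_i$, has expectation
\[
\int e^r(r-\mu_i)\,\E g(F-a-r)\,\PP(Y_i\in dr)=Ze^{-a}\Cov\bigl(Y_i,\Gamma(a+Y_i)\bigr).
\]
So the left side of (\ref{eq:stein}) is at most $e^aZ^{-1}\E|D(F-a)|$.

The function $D$ vanishes on $(-\infty,-K-1]$ and is constant on $[K,\infty)$. Therefore
\[
|D(F-a)|\leq\bar D\,I_A,\qquad\text{where}\quad\bar D=\int_{-K-1}^K|D'(w)|\,dw\quad\text{and}\quad A=\{F\geq a-K-1\}.
\]
By the Cauchy--Schwarz inequality and (\ref{eq:crude}),
\begin{equation}\label{eq:CS}
\frac{e^a\,\E[\bar DI_A]}Z\leq\biggl(\frac{\E[e^F\bar D^2]}Z\biggr)^{1/2}\biggl(\frac{\E[e^{2a-F}I_A]}Z\biggr)^{1/2}\leq CV^{-1/4}\biggl(\frac{\E[e^F\bar D^2]}Z\biggr)^{1/2}.
\end{equation}

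Fix $w$. Then $D'(w)=\sum_i\{\chi_i(Y_i)-\E\chi_i(\tilde Y_i)\}$, where $\chi_i(r)=m_i(r-\mu_i)g'(w-r)$. Each $\chi_i$ is Lipschitz on $[-K,K]$ with constant $\Lambda=C\delta^{-2}$. For both values $\lambda=\pm1/(\Lambda\sqrt V)$, the functions $r+\lambda\chi_i(r)$ are thus nondecreasing on $[-K,K]$. Negative association yields
\[
\frac{\E e^{F+\lambda D'(w)}}Z\leq\prod_{i=1}^l\E e^{\lambda(\chi_i(\tilde Y_i)-\E\chi_i(\tilde Y_i))}\leq e^{C\lambda^2\Lambda^2\tilde V}\leq C .
\]
Here we used that the $i$-th exponent is centered, is bounded by $2K$ in absolute value, and has variance at most $\lambda^2\Lambda^2\Var\tilde Y_i$. Since $r^2\leq e^r+e^{-r}$, it follows that $\E[e^FD'(w)^2]/Z\leq C\delta^{-4}V$. By Cauchy--Schwarz in $w$, the same bound holds for $\E[e^F\bar D^2]/Z$. Now (\ref{eq:CS}) gives (\ref{eq:stein}).

\emph{Step 3.} The function $w\mapsto V^{-1}\sum_i\E[(Y_i-\mu_i)I_{\{Y_i>w\}}]$ is a probability density supported in $[-K,b]$. If $W$ has this density, Fubini's theorem gives
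\[
\sum_i\Cov(Y_i,f(Y_i))=V\,\E f'(W)\qquad\text{for all }f\in C^1.
\]
In particular $\E e^W=U/V$. By (\ref{eq:stein}), the function $J(a)=\E\Gamma(a+W)$ satisfies $J'\leq C\delta^{-2}V^{-3/4}$. Compare $J(a)$ with the mean of $J$ over $[a-1/\delta,a]$, and use (\ref{eq:Gamma}) and (\ref{eq:average}). This gives
\[
J(a)\leq\frac{e^\delta(1+C\delta)}{\sqrt{2\pi\tilde V}}+C\delta^{-3}V^{-3/4}\leq\frac{1+C\delta}{\sqrt{2\pi\tilde V}},
\]
because $\delta^{-3}V^{-1/4}=\delta$. Finally, as $W\leq b$,
\[
J(u-b)\geq\E\phi(u-b+W)\geq\phi(u)\,\E e^{W-b}=\phi(u)\,e^{-b}U/V .\qedhere
\]
\end{proof}

The extra variable $R$ allows us to pass from sums to maxima.

\begin{lemma}\label{le:max}
Let $K\geq1$, $0<b\leq K$ and $t>0$. Suppose that the $X_i$ are centered and $tX_i\leq b$. Put $Y_i=\max\{tX_i,-K\}$, and define (\ref{eq:UV}) from $Y_1,\dots,Y_n$. If $V$ exceeds a constant depending only on $K$, then, for all $x>0$,
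\[
\PP(M_n\geq x)\leq\bigl(2+CV^{-1/16}\bigr)\frac{e^bV}{U\sqrt{2\pi\tilde V}}\,e^{-tx}\prod_{i=1}^nm_i .
\]
\end{lemma}

\begin{proof}
Since $\E Y_i\geq0$ and $|Y_i|\leq K$, we have $\ln m_i\geq c\Var Y_i$. Let $l\geq0$ be the smallest index such that $\sum_{i>l}\ln m_i\leq\sqrt V$. For large $V$ we have $l\geq1$, and then $\sum_{i\geq l}\ln m_i>\sqrt V$. By (\ref{eq:exp}),
\begin{equation}\label{eq:early}
\PP(M_{l-1}\geq x)\leq2e^{-tx}\prod_{i<l}m_i\leq2e^{-\sqrt V}e^{-tx}\prod_{i=1}^nm_i .
\end{equation}
Let $R=t\max_{l\leq k\leq n}(S_k-S_l)$. The variables $Y_1,\dots,Y_l,R$ are NA, and $\E e^R\leq2\prod_{i>l}m_i$ by (\ref{eq:exp}). On the event $\{M_{l-1}<x\leq M_n\}$ we have $Y_1+\dots+Y_l+R\geq tx$, so Lemma \ref{le:key} bounds the probability of this event.

Removing the indices $i>l$ changes each of $V,\tilde V,U$ by at most $C\sqrt V$, and all three are of order $V$. The factor $e^bV/(U\sqrt{\tilde V})$ is of order $V^{-1/2}$, so (\ref{eq:early}) is absorbed in the error term.
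\end{proof}

\subsection{Fuk--Nagaev type inequalities}

We can now state the main result.

\begin{proposition}\label{pr:main}
Assume that $\E X_i\leq0$ for all $i$. Let $0<x<ny$, and let $B>0$ satisfy
\[
\sum_{i=1}^n\E\bigl[\min\{X_i,y\}^2\bigr]\leq B .
\]
Put $z=x\sqrt{\dfrac{1-x/(ny)}{B+xy}}$. Then
\begin{equation}\label{eq:main}
\PP(M_n\geq x)\leq\Theta\,H_n\Bigl(\frac xy,\frac{\sqrt B}y\Bigr)+\PP\Bigl(\max_{1\leq i\leq n}X_i>y\Bigr)
\end{equation}
holds with each of the following values of $\Theta$:
\begin{itemize}
\item[(i)] $\Theta=\min\{2,\ 3.5/z\}$;
\item[(ii)] $\Theta=1$, if $x\geq20\sqrt B$;
\item[(iii)] $\Theta=(1+\varepsilon)\sqrt{2/\pi}\,/z$, if $\varepsilon>0$ and $z\geq z_0(\varepsilon)$, where $z_0(\varepsilon)$ depends only on $\varepsilon$.
\end{itemize}
\end{proposition}

\begin{remark}\label{rem:main}
We make four comments.
\begin{itemize}
\item[1.] For $0\leq H\leq1$ and $0<\alpha<1$ we have $\min\{1,2H\}\leq H^\alpha/(1-\alpha)$. Also $H_n$ decreases in its first argument. So, for the same $B$, part (i) already implies (\ref{eq:zhang}) for every $\alpha$. By (\ref{eq:Hfacts}), part (ii) gives Bernstein's inequality in its classical form: if $X_i\leq y$ and $x\geq20\sqrt B$, then
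\[
\PP(M_n\geq x)\leq\exp\Bigl\{-\frac{x^2}{2(B+xy/3)}\Bigr\}.
\]

\item[2.] In contrast with the independent case, (ii) is false without a lower bound on $x/\sqrt B$. Let $X_1=\pm1$ with equal probabilities and $X_2=-2X_1$. This pair is NA and $M_2=1$ almost surely, whereas $H_2<1$ for $x=1$, $y=2$ and $B=5$. We do not claim that the constants in (i), or the number $20$, are optimal.

\item[3.] The constant $\sqrt{2/\pi}$ in (iii) cannot be reduced. Remark \ref{rem:sharp} shows that it is attained asymptotically throughout the range $\sqrt B\ll x\ll\min\{B/y,ny\}$. Outside this range we do not determine the exact worst-case probability.

\item[4.] The statement in \cite{Zhang} takes $B=\sum_i\E[X_i^2I_{\{X_i\leq y\}}]$, while its proof works with $\min\{X_i,y\}$. For NA variables, that smaller value of $B$ is not admissible. Let $(X_1,X_2)$ equal $(3,-c)$, $(-c,3)$ and $(1,1)$ with probabilities $\rho$, $\rho$ and $\rho^2$, and $(-c,-c)$ otherwise. Here $\rho$ is small, and $c\sim3\rho$ makes the means zero. We have $\PP(X_1>a,X_2>b)\leq\PP(X_1>a)\PP(X_2>b)$ for all $a,b$, which for two variables is equivalent to NA \cite{JP}. Take $y=1$, $x=1.9$ and $\alpha=0.9$. Then
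\[
\PP(M_2>x)-\PP(\max_iX_i>y)=\rho^2 .
\]
The smaller value of $B$ is of order $\rho^2$, and would make the first term in (\ref{eq:zhang}) of order $\rho^{2\alpha^2x}=o(\rho^2)$.
\end{itemize}
\end{remark}

\begin{proof}
After truncating at $y$ and rescaling, we may assume that $y=1$, $X_i\leq1$ and $\sum_i\E X_i^2\leq v^2=B$. If $\E X_i<0$, we replace $X_i$ by $\max\{X_i,-c_i\}$, where $c_i\geq0$ is chosen to make the mean zero. This preserves negative association, does not decrease $M_n$, and does not increase $\E X_i^2$. So we may assume that the $X_i$ are centered. Write $H=H_n(x,v)$ and
\[
h=1+\frac{v^2}n,\qquad\theta=\PP(\xi=1)=1-\frac1h,\qquad\nu=\frac{x+v^2}h,\qquad j=n-\nu=\frac{n-x}h,
\]
\[
d=\frac{\nu j}n,\qquad s=\ln\frac{1+x/v^2}{1-x/n},\qquad t=\frac sh .
\]
Direct computation gives $1-e^{-s}=x/\nu$ and
\begin{equation}\label{eq:ident}
z=(1-e^{-s})\sqrt d,\qquad\frac xv=2\sinh(s/2)\sqrt d,\qquad H=e^{-tx}\E e^{tT_n}=\theta^n\Bigl(\frac n\nu\Bigr)^ne^{sj}.
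\end{equation}
Let $\beta$ be binomial with parameters $n$ and $\nu/n$; its variance is $d$. For $0\leq i\leq n$,
\[
\PP\bigl(T_n-x=h(i-\nu)\bigr)=He^{-s(i-\nu)}\PP(\beta=i).
\]

\emph{Proof of (i).} Let $w(u)=(1+u/2)_+^2e^{-u}$. By Markov's inequality and (\ref{eq:bentkus}),
\begin{equation}\label{eq:w}
\PP(M_n\geq x)\leq\E\bigl(1+t(M_n-x)/2\bigr)_+^2\leq2H\,\E w\bigl(s(\beta-\nu)\bigr).
\end{equation}
The function $w$ vanishes on $(-\infty,-2]$, increases to $w(0)=1$ and then decreases. This gives $\Theta=2$. The integral of $w$ is $e^2/2$, so its sum over an arithmetic progression of step $s$ is at most $1+e^2/(2s)$. Hence
\begin{equation}\label{eq:point}
\PP(M_n\geq x)\leq2H\Bigl(1+\frac{e^2}{2s}\Bigr)\max_i\PP(\beta=i).
\end{equation}
Baillon et al.\ \cite{BCV} proved that the point probabilities of a sum of independent Bernoulli variables with variance $d$ are at most $0.469/\sqrt d$. Since $1-e^{-s}\leq2s/(2+s)$, we have $(1+e^2/(2s))(1-e^{-s})\leq e^2/2$. By (\ref{eq:ident}) we may therefore take $\Theta=0.469e^2/z\leq3.5/z$.

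\emph{Proof of (ii).} Let $x\geq20v$. If $s\leq5$, then (\ref{eq:point}) and (\ref{eq:ident}) give
\[
\frac{\PP(M_n\geq x)}H\leq0.938\Bigl(1+\frac{e^2}{2s}\Bigr)2\sinh(s/2)\,\frac vx\leq19.8\,\frac vx<1,
\]
because the function of $s$ displayed here is increasing. From now on let $s>5$. We distinguish four cases.

(a) \emph{$x>n-1$.} Then $M_n\geq x$ forces $S_n\geq x$, and $\PP(S_n\geq x)\leq H$ by (\ref{eq:shao}) and (\ref{eq:Hfacts}).

(b) \emph{$x\leq1$ and $n\geq2$.} Put $r=v^2/x^2\leq1/400$. By (\ref{eq:exp}), $\PP(M_n\geq x)\leq r$. The centered variable with upper value $x$, two values in all, and variance $v^2/n$ is bounded above by $1$. So its exponential moments are at most those of $\xi$, and (\ref{eq:Hfacts}) gives $H\geq H_n(1,\sqrt r)$. Consequently
\[
H\geq H_2(1,\sqrt r)\geq2\Bigl(\frac r{1+r}\Bigr)^{1+r}\geq\frac{2e^{-1/e}}{(1+r)^2}\,r\geq r .
\]

(c) \emph{$1<x\leq n-1$ and $j\leq2/3$.} Let $m=\lceil x\rceil$ and $h'=1+v^2/m\geq h$. If $S_k\geq x$, then $k\geq m$ and $\sum_{i\leq m}(1-X_i)\leq k-x\leq jh'$. It follows that
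\[
\prod_{i\leq m}\Bigl(\frac{X_i+v^2/m}{h'}\Bigr)_+=\prod_{i\leq m}\Bigl(1-\frac{1-X_i}{h'}\Bigr)_+\geq1-j .
\]
Square this inequality and use Markov's inequality, negative association and the arithmetic--geometric mean inequality. We obtain
\[
\PP(M_n\geq x)\leq\frac1{(1-j)^2}\prod_{i\leq m}\frac{\E X_i^2+v^4/m^2}{h'^2}\leq\frac1{(1-j)^2}\Bigl(\frac{v^2}{m+v^2}\Bigr)^m .
\]
On $[m,n]$ the derivative of $u\ln(1+u/v^2)$ is at most $\ln(1/\theta)+1/h$, and $n-m\leq jh$. Moreover $jh=n-x\geq1$, and so
\[
h\ln(1/\theta)=-h\ln(1-1/h)\leq-j^{-1}\ln(1-j).
\]
Therefore $\PP(M_n\geq x)\leq\theta^ne^j(1-j)^{-3}$. Convexity and $27<e^{10/3}$ give $(1-j)^{-3}\leq e^{5j}$ for $j\leq2/3$. On the other hand, $H\geq\theta^ne^{(s+1)j}\geq\theta^ne^{6j}$ by (\ref{eq:ident}).

(d) \emph{$1<x\leq n-1$ and $j>2/3$.} Here $n\geq3$ and $\nu>1$. By (\ref{eq:w}) it suffices to show that $\E w(s(\beta-\nu))\leq1/2$. The value $\beta=0$ contributes nothing, since $s\nu>2$. For $1\leq i\leq n-1$,
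\[
\PP(\beta=i)\leq\frac{n!}{n^n}\,\frac{i^i}{i!}\,\frac{(n-i)^{n-i}}{(n-i)!}\leq\Bigl(1-\frac1n\Bigr)^{n-1}\leq\frac49,
\]
because the sequence $i^i/i!$ is log-convex. Also $\PP(\beta=n)\leq e^{-j}$.

If $j<0.82$, only the values $n-1$ and $n$ contribute. The expectation is then at most
\[
\tfrac49\,w(-0.9)+e^{-2/3}w(10/3)<0.47 .
\]
If $j\geq0.82$, every contributing value has probability at most $4/9$. It remains to see that the sum of $w$ over a progression of step $s>5$ is at most $9/8$. Let $u_0$ be the first term that exceeds $-2$. According as $u_0\leq-1$, $-1<u_0\leq-1/2$ or $u_0>-1/2$, the sum is at most
\[
w(-1)+w(3)+0.009,\qquad w(-\tfrac12)+w(4)+0.009\qquad\text{or}\qquad1+w(\tfrac92)+0.003 .
\]
The last summands bound $w(8)+w(13)+\cdots$ and $w(9.5)+w(14.5)+\cdots$, respectively. The three totals are less than $1.01$, $1.11$ and $1.121$. This proves (ii).

\emph{Proof of (iii).} Choose $s_0$ with $e^2/(2s_0)\leq\varepsilon/2$. Fourier inversion gives
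\[
\max_i\PP(\beta=i)\leq\frac1{2\pi}\int_{-\pi}^\pi e^{-d(1-\cos u)}du=\frac{1+o(1)}{\sqrt{2\pi d}}\qquad(d\to\infty).
\]
Since $d\geq z^2$, inequality (\ref{eq:point}) proves (iii) when $s\geq s_0$.

Now let $s<s_0$. Below, all constants depend only on $s_0$ and on the indicated function $f$. Put
\[
K=s_0+2,\qquad Y_i=\max\{tX_i,-K\},\qquad\eta=t\xi,\qquad\bar m=\E e^\eta,
\]
and use the notation (\ref{eq:UV}) for $Y_1,\dots,Y_n$. The variable $\eta$ takes the values $t$ and $-a$, where $a=s\theta$ and $t+a=s$. With $N=n\Var\eta=t^2v^2$, we have
\begin{equation}\label{eq:eta}
n\Cov(\eta,e^\eta)=Ne^t\,\frac{1-e^{-s}}s,\qquad n\Var\tilde\eta=s^2d .
\end{equation}
In particular, $N$, $s^2d$ and $z^2$ are of the same order. We shall show that either the exponential bound is already much smaller than $H$, or $V,U,\tilde V$ are close to their values for $n$ copies of $\eta$.

We use Bennett's quadratic interpolation \cite{Bennett}. For $f\in C^3[-K,K]$, let $Q_f$ be the polynomial of degree at most two that agrees with $f$ at $t$, and with $f$ and $f'$ at $-a$. Its coefficients are bounded. Denote the coefficient of $r^2$ by $c_f$, and note that $c_{\exp}\geq e^{-a}/2$. Let
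\[
\omega(r)=(t-r)(r+a)^2\quad\text{for }-K\leq r\leq t,\qquad\omega(r)=(r+a)^2\quad\text{for }r<-K .
\]
Then, for all $r\leq t$,
\begin{equation}\label{eq:hermite}
\bigl|f(\max\{r,-K\})-Q_f(r)\bigr|\leq C\omega(r),\qquad Q_{\exp}(r)-e^{\max\{r,-K\}}\geq c\,\omega(r).
\end{equation}
On $[-K,t]$ this is the remainder formula for Hermite interpolation. For $r<-K$ we have $r+a\leq-2$, which gives the first inequality. The second one follows from
\[
Q_{\exp}(r)\geq e^{-a}\bigl(1+(r+a)+\tfrac12(r+a)^2\bigr)\geq\tfrac14e^{-a}(r+a)^2\qquad\text{and}\qquad e^{-K}\leq\tfrac18e^{-a}(r+a)^2 .
\]

Put $\omega_i=\E\omega(tX_i)$ and $\gamma_i=t^2\E X_i^2-\E\eta^2$, so that $\sum_i\gamma_i\leq0$. Since $X_i$ and $\eta$ are centered, $\E Q_f(tX_i)=\E f(\eta)+c_f\gamma_i$. Thus (\ref{eq:hermite}) gives
\begin{equation}\label{eq:Delta}
\Delta_i(f):=\E f(Y_i)-\E f(\eta)=c_f\gamma_i+O(\omega_i),\qquad m_i-\bar m\leq c_{\exp}\gamma_i-c\,\omega_i .
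\end{equation}
The numbers $m_i$ and $\bar m$ lie in $[1,e^K]$, so $\ln(\bar m/m_i)\geq(\bar m-m_i)/\bar m+c(m_i-\bar m)^2$. Summing over $i$, we find
\begin{equation}\label{eq:L}
\mathcal L:=\sum_{i=1}^n\ln\frac{\bar m}{m_i}\geq c\biggl(\Bigl|\sum_i\gamma_i\Bigr|+\sum_i\omega_i+\sum_i(m_i-\bar m)^2\biggr).
\end{equation}
Note that $e^{-tx}\prod_im_i=He^{-\mathcal L}\leq H$. If $\mathcal L\geq\sqrt N$, then (\ref{eq:exp}) gives $\PP(M_n\geq x)\leq2He^{-\sqrt N}$, which proves (iii) for large $z$.

Suppose that $\mathcal L<\sqrt N$. The first relation in (\ref{eq:Delta}), with $f=\exp$, gives $|\gamma_i|\leq C(|m_i-\bar m|+\omega_i)$. Hence $|\Delta_i(f)|\leq C(|m_i-\bar m|+\omega_i)$. As $\Delta_i(f)$ is also bounded, we get $\Delta_i(f)^2\leq C((m_i-\bar m)^2+\omega_i)$. By (\ref{eq:Delta}) and (\ref{eq:L}),
\[
\Bigl|\sum_i\Delta_i(f)\Bigr|+\sum_i\Delta_i(f)^2\leq C\sqrt N .
\]
Each of $\Var Y$, $\Cov(Y,e^Y)$ and $\Var\tilde Y$ is a fixed smooth function of the expectations of $Y$, $Y^2$, $e^Y$, $Ye^Y$ and $Y^2e^Y$. For $|Y|\leq K$ these expectations range over a compact convex set on which $\E e^Y\geq e^{-K}$. Expand the three functions to first order around the values for $\eta$, with a quadratic remainder, and sum over $i$. By (\ref{eq:eta}),
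\[
V=N+O(\sqrt N),\qquad U=Ne^t\,\frac{1-e^{-s}}s+O(\sqrt N),\qquad\tilde V=s^2d+O(\sqrt N).
\]
Therefore $e^tV/(U\sqrt{\tilde V})=(1+O(N^{-1/2}))/z$. Lemma \ref{le:max} with $b=t$ now gives
\[
\PP(M_n\geq x)\leq\bigl(1+O(z^{-1/8})\bigr)\sqrt{\frac2\pi}\,\frac Hz,
\]
which completes the proof.
\end{proof}

We turn to variables with a weak moment of order $p>2$. Let $\Phi$ be the standard normal distribution function.

\begin{proposition}\label{pr:weak}
Let $p>2$ and $\varepsilon>0$. Assume that the $X_i$ are centered and that, for some $A,B>0$,
\[
\sum_{i=1}^n\E X_i^2\leq B\qquad\text{and}\qquad\sum_{i=1}^n\PP(X_i>u)\leq\frac A{u^p}\quad\text{for all }u>0 .
\]
There is a constant $C(p,\varepsilon)$, depending on nothing else, such that for $x\geq C(p,\varepsilon)\sqrt B$,
\begin{equation}\label{eq:weak}
\PP(M_n\geq x)\leq(1+\varepsilon)\biggl\{2\Bigl(1-\Phi\Bigl(\frac x{\sqrt B}\Bigr)\Bigr)+\frac A{x^p}\biggr\}.
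\end{equation}
\end{proposition}

\begin{remark}
For identically distributed variables with a weak $p$-th moment, Zhang \cite{Zhang} bounds $\PP(M_n>nx)$ by a multiple of $(\ln n)^pn^{1-p}$, and removes the logarithm under a strong $p$-th moment. Inequality (\ref{eq:weak}) gives the order $n^{1-p}$ under the weak moment. Its form is that of Nagaev's asymptotics for i.i.d.\ sums \cite{Nagaev}.

Neither constant can be reduced. For independent $X_i=\pm n^{-1/2}$ we have $B=1$ and $A=n^{1-p/2}\to0$, while $\PP(M_n\geq x)\to2(1-\Phi(x))$. For a single centered variable with values $x$ and $-1/x$, we have $B=1$ and $\PP(M_1\geq x)=A/x^p=1/(1+x^2)$, and the Gaussian term is negligible as $x\to\infty$.
\end{remark}

\begin{proof}
We may take $B=1$. The estimates below are for $x\to\infty$, uniformly in the sequence. We may append zeros to the sequence, so $n$ can be taken as large as we wish.

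Let $M(y)$ be the maximum formed from the variables $\min\{X_i,y\}$. Let $M^{(i)}$ be the maximum formed after replacing $X_i$ by $0$, so that $M_n\leq M^{(i)}+(X_i)_+$. Fix $\delta\in(0,1)$. If $M(y)<x\leq M_n$, then $X_i>y$ for some $i$. For this $i$, either $X_i>(1-\delta)x$ or $M^{(i)}\geq\delta x$. Since the pair $(X_i,M^{(i)})$ is NA,
\begin{equation}\label{eq:split}
\PP(M_n\geq x)\leq\PP(M(y)\geq x)+\frac A{(1-\delta)^px^p}+\frac A{y^p}\max_i\PP(M^{(i)}\geq\delta x).
\end{equation}

Suppose first that $A\geq x^{-5p}$, and take $y=x/(4p)$. By Proposition \ref{pr:main}(i) and (\ref{eq:Hfacts}), the first term is at most $2(4pe/x^2)^{4p}=o(Ax^{-p})$. The last term is $O(Ax^{-p-2})$, by the second inequality in (\ref{eq:exp}).

Suppose next that $A<x^{-5p}$, and take $y=x^{-4}$. Proposition \ref{pr:main}(i), with truncation level $\delta x/(4p)$, gives
\[
\PP(M^{(i)}\geq\delta x)=O(x^{-8p}+Ax^{-p})=O(x^{-6p}).
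\]
So the last term in (\ref{eq:split}) is again $o(Ax^{-p})$. For $n\geq x^6$ we have $z=(1+o(1))x$. Proposition \ref{pr:main}(iii) and (\ref{eq:Hfacts}) then give
\[
\PP(M(y)\geq x)\leq(1+o(1))\sqrt{\frac2\pi}\,\frac1x\exp\Bigl\{-\frac{x^2}{2(1+x^{-3}/3)}\Bigr\}=(2+o(1))(1-\Phi(x)).
\]
In both cases it remains to choose $\delta$ with $(1-\delta)^{-p}\leq1+\varepsilon/2$.
\end{proof}

\subsection{Comparison of tail probabilities}

The inequality $\PP(M_n\geq x)\leq\PP(M_n^\ast\geq x)$ is false in general. In item 2 of Remark \ref{rem:main}, its two sides are $1$ and $3/4$. For bounded variables, it holds asymptotically in the moderate deviation range.

\begin{proposition}\label{pr:tail}
Assume that the $X_i$ are centered and $|X_i|\leq y$, and put $B_n=\sum_{i=1}^n\E X_i^2$. As $x/\sqrt{B_n}\to\infty$ and $xy/B_n\to0$, uniformly in $n$ and in the joint law,
\begin{equation}\label{eq:tail}
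\PP(M_n\geq x)\leq(1+o(1))\,\PP(M_n^\ast\geq x)
\end{equation}
and
\begin{equation}\label{eq:indep}
\PP(M_n^\ast\geq x)=(1+o(1))\sqrt{\frac2\pi}\,\frac{\sqrt{B_n}}x\,\inf_{t\geq0}e^{-tx}\E e^{tS_n^\ast}.
\end{equation}
\end{proposition}

\begin{remark}\label{rem:sharp}
Asymptotics of the type (\ref{eq:indep}) are classical for i.i.d.\ variables; see Aleshkyavichene \cite{Al}. We include a proof because we need uniformity. The new assertion is (\ref{eq:tail}).

Apply (\ref{eq:indep}) to independent copies of $\xi$, which are bounded by $\max\{1,v^2/n\}$ in absolute value. If $v\ll x\ll\min\{v^2,n\}$, then $z\sim x/v$, and we obtain
\[
\PP(M_n^\ast\geq x)\sim\sqrt{2/\pi}\;H_n(x,v)/z .
\]
Together with Proposition \ref{pr:main}(iii), this determines, up to a factor $1+o(1)$ in this range, the supremum of $\PP(M_n\geq x)$ over all centered NA sequences with $X_i\leq1$ and $\sum_i\E X_i^2\leq v^2$.
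\end{remark}

\begin{proof}
Let $\Psi(t)=\ln\E e^{tS_n^\ast}$. For $0\leq ty\leq1$ we have $\Psi''(t)=B_n(1+O(ty))$. Hence $\Psi'(t)=x$ for some $t\sim x/B_n$. The infimum in (\ref{eq:indep}) is $I=e^{\Psi(t)-tx}$, and $b=ty\to0$. For $Y_i=tX_i$ we have
\[
U\sim\tilde V\sim V=t^2B_n\sim x^2/B_n\to\infty .
\]
Lemma \ref{le:max} with $K=1$ gives $\PP(M_n\geq x)\leq(2+o(1))I/\sqrt{2\pi V}$, and the same bound for $M_n^\ast$. It remains to prove the matching lower bound for $M_n^\ast$.

Let $\tilde\PP$ have density $e^{tS_n^\ast-\Psi(t)}$. Under $\tilde\PP$ the $X_i^\ast$ are independent, and $G=t(S_n^\ast-x)$ is centered with variance $\tilde V$. By the Berry--Esseen theorem, the distribution function of $G$ is within $O(b/\sqrt V)$ of the corresponding normal one. Therefore
\begin{equation}\label{eq:terminal}
\PP(S_n^\ast\geq x+y)=I\int_b^\infty e^{-u}\,\tilde\PP(b\leq G\leq u)\,du=\frac{(1+o(1))I}{\sqrt{2\pi V}} .
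\end{equation}

Fix $L\geq1$. Since $B_n/y^2\to\infty$, there is a largest index $l$ with $\sum_{i>l}\E X_i^2\geq L^2y^2$, and this sum is at most $(L^2+1)y^2$. Let $\tau$ be the first index $k$ with $S_k^\ast\geq x$, so that $S_\tau^\ast<x+y$. For $k\leq l$, the Berry--Esseen theorem gives $\PP(S_n^\ast-S_k^\ast>0)\leq\frac12+\frac1L$. By independence,
\begin{equation}\label{eq:reflect}
\PP(S_n^\ast\geq x+y)\leq\Bigl(\frac12+\frac1L\Bigr)\PP(M_n^\ast\geq x)+\PP(S_l^\ast<x\leq S_n^\ast).
\end{equation}

The last term is at most $I\,\tilde\PP(S_l^\ast<x\leq S_n^\ast)$. Given $X_{l+1}^\ast,\dots,X_n^\ast$, this event confines $tS_l^\ast$ to an interval of length at most $t|S_n^\ast-S_l^\ast|$. Under $\tilde\PP$, this length has expectation $O_L(b)$, and $tS_l^\ast$ has variance $(1+o(1))V$. By the Berry--Esseen theorem, the last term in (\ref{eq:reflect}) is thus $O_L(bI/\sqrt V)=o(I/\sqrt V)$.

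Combining (\ref{eq:terminal}) and (\ref{eq:reflect}), and then letting $L\to\infty$, we obtain $\PP(M_n^\ast\geq x)\geq(2-o(1))I/\sqrt{2\pi V}$. This proves (\ref{eq:tail}) and (\ref{eq:indep}).
\end{proof}

\end{document}
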